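\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bboxer}{\emph{BBoxER}}
\newcommand{\D}{\mathcal D}
\newcommand{\gap}{\operatorname{gap}}

\title{Freezing the Trace: A Pigeonhole Proof of the\\ Generalization Bound for Black-Box Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that sees its data only through a few comparisons has little room to overfit. Labiad et al.\ make this precise for \bboxer, their method for post-training language models, by counting the states of the optimizer and taking union bounds over them. We prove their bounds with one repeated step: start from the failure event and keep only the likeliest answer to each comparison, until a single model is left. This reaches the bound in terms of branching factors with no count of states and no weights on a tree, even when the branching depends on earlier answers. The simplification is limited to that form, which is the one used in applications. For the form in terms of the number of states, our proof only ties with the known one-line union bound. We also correct a boundary case of their main theorem and the constant in their poisoning theorem.
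\end{abstract}

\section{Introduction}

Large language models are often tuned on datasets that are tiny compared with their number of parameters. Bounds based on the capacity of the model say little in this regime. An alternative is to restrict how much the tuning procedure can learn about the data.

Labiad et al.~\cite{labiad} take this route with \bboxer. The optimizer makes $b$ comparisons, and the $i$-th has $k_i$ possible answers. Suppose that each fixed model has a large generalization gap with probability at most $\delta$. Their main theorem bounds this probability by $N\delta$ for the returned model, and by $bN\delta$ for all intermediate models together, where $N$ is the number of reachable final states. To apply it they use a second fact, $N\le\sup_D k_1\cdots k_b$.

That argument considers every possible run of the optimizer. Ours follows one run. Among the datasets on which the output fails, a fraction at least $1/k_1$ give the same first answer. Among those, a fraction at least $1/k_2$ give the same second answer, and so on. The datasets left at the end all make the same model fail, so their probability is at most $\delta$.

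\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{One argument for the overfitting bounds.} A short pigeonhole proof gives both inequalities of \cite[Thm.~1]{labiad} and their branching-factor forms (Theorem~\ref{thm:main}). The bound on $N$ is no longer an ingredient, and comes out as a consequence.
\item \textbf{Two corrections.} As printed, \cite[Thm.~1]{labiad} assumes a bound on gaps $>\epsilon$ and concludes one on gaps $\ge\epsilon$. This is false, and we prove both consistent readings with the original constants. The poisoning bound \cite[Thm.~2]{labiad} needs an extra factor of $2$ (Theorem~\ref{thm:poison}).
\end{itemize}

\paragraph{What is not claimed.} We do not have a strictly simpler proof of the bound $N\delta$ taken by itself. Its known proof is a single union bound, and a single pigeonhole step is an equivalent argument. The gain is in the passage from the algorithm to an explicit bound, and it is modest.

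\section{Background and Related Work}

\textbf{Counting traces.} The simplest proof we know of the bound $N\delta$ is the description-length argument of Dwork et al.~\cite[Thm.~9]{dwork}, which sums the failure probabilities of the possible outputs. Blum and Hardt~\cite{ladder} sum over the nodes of a tree of adaptive queries. Recent analyses of LLM-driven search also use union bounds of this kind~\cite{bertran,gallego}. The treatment in~\cite{labiad} extends~\cite{retro,eppo} and takes its branching factors from~\cite{fournier}.

This route needs a separate count, and $N\le\sup_D\prod_i k_i$ is stated without proof in \cite[Eq.~(4)]{labiad}. It is immediate if the $k_i$ are prescribed in advance. If they depend on earlier answers, multiplying the worst cases gives only $\prod_i\sup_D k_i$, and one needs an induction on the tree or a Kraft-type inequality.

\medskip\noindent
\textbf{Weighting traces.} The closest earlier result with adaptive branching is the microchoice bound of Langford and Blum~\cite{microchoice}, which is related to Freund's self-bounding algorithms~\cite{freund}. It is proved by giving each run the weight $\prod_i 1/k_i$, checking that the weights sum to at most one, and applying a weighted union bound. Our proof replaces these three steps by one greedy descent and recovers their bound (Appendix~\ref{app:cor}).

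\medskip\noindent
\textbf{Keeping the likeliest answer.} The device itself is classical. It is the adversary argument behind lower bounds for sorting~\cite{knuth}, and the usual way of finding a large rectangle in a communication protocol~\cite{kn}. We apply it to the failure event of an optimizer.

\section{Methods: Comparison-Based Retrofitting}

\textbf{Notation.} The dataset $D$ is a random element of a class $\D$ of datasets of size $s$. A parameter $x$ specifies a modification of a fixed initial model. Its true loss is $L(x)$, its empirical loss on $D$ is $\widehat L(x)$, and $\gap(x)=|\widehat L(x)-L(x)|$. All functions of $D$ are assumed measurable.

\medskip\noindent
\textbf{The framework.} Fix an optimizer $a$, its seed $\omega$, and a budget $b\ge1$. Algorithm~1 of~\cite{labiad} has the following form. In round $i=1,\dots,b$:
\begin{enumerate}
\item the optimizer computes a candidate $x_i$ and an integer $k_i\ge1$ from $c_1,\dots,c_{i-1}$;
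\item it receives an answer $c_i\in\{1,\dots,k_i\}$, which may depend on $D$ in any way.
\end{enumerate}
It then computes its output $\widehat x$ from the \emph{trace} $c=(c_1,\dots,c_b)$.

\medskip\noindent
\textbf{Link with compression.} The final internal state is the fixed initial state followed by the trace. The two quantities in the bounds of~\cite{labiad} are therefore
\[
N=\#\{c(D):D\in\D\},\qquad K=\max_{D\in\D}\ k_1\cdots k_b .
\]
Both are finite, since each partial trace has finitely many extensions.

\section{Theoretical analysis}

We state the results here. Proofs are in Appendices~\ref{app:over} and~\ref{app:more}.

\subsection{Overfitting bounds}

To each parameter $x$ attach a measurable set $B(x)\subseteq\D$, and call $x$ \emph{bad} when $D\in B(x)$. We assume nothing about the loss or the law of $D$.

\begin{theorem}[Fixed seed]\label{thm:main}
Suppose that every fixed $x$ is bad with probability at most $\delta$. Then, both for $M=N$ and for $M=K$,
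\begin{align}
P(\widehat x\text{ is bad})&\le M\delta,\label{eq:final}\\
P(\text{one of }x_1,\dots,x_b\text{ is bad})&\le bM\delta.\label{eq:all}
\end{align}
\end{theorem}

Theorem~1 of~\cite{labiad} is the case $M=N$, with ``bad'' meaning either $\gap(x)>\epsilon$ throughout or $\gap(x)\ge\epsilon$ throughout.

\paragraph{The boundary case.} The printed statement has $>$ in its hypothesis and $\ge$ in its conclusions. To see that this fails, let the $s$ individual losses be independent fair bits, the same for every $x$, and take $\epsilon=1/2$. The gap never exceeds $\epsilon$, so the hypothesis holds with $\delta=0$. Yet the gap equals $\epsilon$ with probability $2^{1-s}$.

The slip is harmless in the applications. If $P(\gap(x)>t)\le\delta_t$ for all $t<\epsilon$ and $\delta_t\to\delta_\epsilon$ as $t\uparrow\epsilon$, as with the Hoeffding and Bennett bounds, then $P(\gap(x)\ge\epsilon)\le\delta_\epsilon$. Theorem~\ref{thm:main} then gives the conclusions exactly as printed. In particular, we recover \cite[Cor.~1]{labiad}.

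\begin{corollary}\label{cor:hoeffding}
Suppose that the $s$ examples are i.i.d.\ and that individual losses lie in $[0,1]$. Then, for every $\epsilon>0$,
\[
P(\gap(\widehat x)\ge\epsilon)\le 2K e^{-2s\epsilon^2}.
\]
\end{corollary}

\subsection{Poisoning}

Suppose now that each answer is a majority decision on $s$ binary votes: in round $j$ it is a function of the sign of $S_j-s/2$, where $S_j$ is the number of ones. We assume that, given the earlier rounds of the clean run, the votes of round $j$ are i.i.d. Their bias may depend on the past. A fully informed adversary may alter $m$ votes in each round. The clean and poisoned runs share the same unaltered votes for as long as their earlier answers agree.

\begin{theorem}[Corrected poisoning bound]\label{thm:poison}
The clean and poisoned runs return different models with probability at most
\[
2b\,\frac{2m+1}{\sqrt{2\pi s}}.
\]
The leading factor $2$ cannot be replaced by a smaller constant.
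\end{theorem}

Theorem~2 of~\cite{labiad} omits this factor. For a counterexample, take $b=m=1$ and three fair votes choosing between two distinct models. The adversary succeeds unless the vote is unanimous, so with probability $3/4>3/\sqrt{6\pi}$. Our proof follows the plan of~\cite{labiad}, and we present it as a repair only.

\subsection{Robustness to extraction attacks}

Since $B(x)$ is arbitrary, Theorem~\ref{thm:main} also limits what the output reveals.

\begin{corollary}\label{cor:extract}
Let $D_1,\dots,D_n$ be distinct datasets. Any rule that guesses $j$ from the model trained on $D_j$ is correct for at most $K$ values of $j$.
\end{corollary}

For $n>K$ no rule is always correct, which is \cite[Cor.~2]{labiad}.

\section{Conclusion}

The overfitting and extraction guarantees of \bboxer\ follow from one observation: an answer with $k$ possible values can be made constant at the price of a factor $k$ in probability. Applied round by round, it gives the branching-factor bound without counting or weighting the runs of the optimizer.

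\appendix

\section{Overfitting Bounds and their Extensions}\label{app:over}

\subsection{Proof of Theorem~\ref{thm:main}}

A quantity with at most $k$ values on an event splits that event into at most $k$ parts. To \emph{freeze} the quantity is to keep only the likeliest part. This has \emph{cost} $k$, meaning that it divides the probability by at most $k$.

\begin{proof}
Start from the event in \eqref{eq:final} or \eqref{eq:all}, which we may assume has positive probability. For \eqref{eq:all}, first freeze the least $i$ such that $x_i$ is bad, at cost $b$.

If $M=N$, freeze the whole trace, at cost $N$. If $M=K$, freeze $c_1,\dots,c_b$ in order. Each $k_i$ is already constant when the turn of $c_i$ comes, so the cost is the value of $k_1\cdots k_b$ on any remaining dataset, which is at most $K$.

On the remaining event one fixed $x$ is bad, so its probability is at most $\delta$. Multiplying by the costs gives the claim.
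\end{proof}

\subsection{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:hoeffding}]
Hoeffding's inequality~\cite{hoeffding} states that the average of $s$ independent $[0,1]$-valued variables is at distance at least $\epsilon$ from its mean with probability at most $2e^{-2s\epsilon^2}$. Use this value as $\delta$ in \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extract}]
Draw $D$ uniformly from $D_1,\dots,D_n$. Put $D_j$ in $B(x)$ if the rule guesses $j$ from the model with parameter $x$. Each $B(x)$ has at most one element, so \eqref{eq:final} applies with $\delta=1/n$.
\end{proof}

\paragraph{The microchoice bound.} In the setting of Corollary~\ref{cor:hoeffding}, one can use the product $\kappa=k_1\cdots k_b$ of the observed run in place of $K$, as in~\cite{microchoice}. For $0<\eta<1$,
\[
P\left(\gap(\widehat x)\ge\sqrt{\frac{\ln(2\kappa/\eta)}{2s}}\right)\le\eta .
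\]
Indeed, if this event has positive probability, freeze the answers in order. Then $\widehat x$ and $\kappa$ become constant, the cost is $\kappa$, and Hoeffding's inequality bounds the remaining probability by $\eta/\kappa$.

\paragraph{The number of states.} We have not used the inequality $N\le K$, but it follows in the same way. Choose one dataset for each trace and give each probability $1/N$. Freezing the answers in order costs at most $K$ and leaves one dataset, so $1\le K/N$.

\subsection{Randomized Optimizers}

Let the seed $\omega$ be random and independent of $D$, with the failure events jointly measurable. Fixing $\omega$ does not change the law of $D$. Apply Theorem~\ref{thm:main} for each $\omega$ and integrate. Both inequalities then hold with $M$ replaced by $\sup_\omega M(\omega)$, which includes \cite[Thm.~3]{labiad}.

\section{Additional Proofs}\label{app:more}

We first treat a single vote.

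\begin{lemma}\label{lem:vote}
If $S$ is binomial with parameters $s\ge1$ and $p$, and $m\ge0$ is an integer, then
\[
P(|S-s/2|\le m)\le(2m+1)\sqrt{\frac{2}{\pi s}}.
\]
\end{lemma}

\begin{proof}
If $m\ge s/2$, the right side exceeds $1$. Otherwise put $u=\lceil s/2-m\rceil\ge1$ and $q=1-p$, so that the event is $u\le S\le s-u$. Differentiating term by term gives a telescoping sum:
\[
\frac{d}{dp}P(u\le S\le s-u)=s\binom{s-1}{u-1}(pq)^{u-1}\left(q^{s-2u+1}-p^{s-2u+1}\right).
\]
Since $s-2u+1\ge0$, the probability is largest at $p=1/2$. For that value $\mathbb E\,e^{\mathrm{i}t(2S-s)}=\cos^s t$. By orthogonality and the bound $0\le\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$, every integer $k$ satisfies
\[
P(S=k)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm{i}t(2k-s)}\cos^s t\,dt
\le\frac1\pi\int_{-\infty}^{\infty}e^{-st^2/2}\,dt=\sqrt{\frac{2}{\pi s}}.
\]
At most $2m+1$ integers lie within $m$ of $s/2$.
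\end{proof}

The proof in~\cite{labiad} uses $1/\sqrt{2\pi s}$ as an upper bound on $P(S=k)$, which accounts for the missing factor.

\begin{proof}[Proof of Theorem~\ref{thm:poison}]
If the outputs differ, there is a first round $j$ in which the answers differ. In that round $s/2$ lies weakly between the clean and the altered counts, so $|S_j-s/2|\le m$. Apply Lemma~\ref{lem:vote} to each round of the clean run, conditionally on its past, and sum over the $b$ rounds.

For the last claim take $b=1$, $s$ odd, and fair votes choosing between two distinct models. The adversary succeeds on the $2m$ values of $S_1$ nearest to $s/2$. For fixed $m$ and $s\to\infty$, Stirling's formula gives each of them probability $(1+o(1))\sqrt{2/(\pi s)}$. The ratio of the success probability to our bound therefore tends to $2m/(2m+1)$, which is arbitrarily close to $1$ for large $m$.
\end{proof}

\end{document}
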